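# A short proof of the main theorems on the Euclidean Gromov-Wasserstein problem in Vayer's thesis

Claude

*Autonomous unpublished manuscript*

> *Simplify, simplify.*
> — Henry David Thoreau, *Walden*

**Summary of the contributions**

Vayer's thesis [14] has no single headline statement. It presents three theorems on the Gromov-Wasserstein (GW) problem in Euclidean spaces as main results, and this note proves all three from one identity.

- Theorem 4.2.6 of [14], the hardest of the three, solves the linear Gromov-Monge problem between Gaussian measures. Our proof computes no Gaussian fourth moment and quotes no theorem of matrix optimization. It covers unequal dimensions and singular covariances (Theorem 5.1).
- Theorems 4.2.1 and 4.2.5 of [14] rewrite GW as a joint maximization over a coupling and a matrix. Each follows in a few lines, under weaker assumptions than in the thesis (Theorems 3.1 and 4.1). Short proofs of these two were already known, and only the expansion of the squared distance loss is shortened here.

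## 1 Introduction

The GW problem [12] compares two probability measures on different spaces by looking for the coupling that least distorts pairwise similarities. Let $\mu\in\mathcal P(\mathbb R^p)$ and $\nu\in\mathcal P(\mathbb R^q)$, and let $\Pi(\mu,\nu)$ be the set of their couplings. For $\pi\in\Pi(\mu,\nu)$, take two independent random vectors $Z=(X,Y)$ and $Z'=(X',Y')$ with law $\pi$. The losses for inner products and for squared distances are

$$
I(\pi)=\mathbb E\Big[\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big)^2\Big],\qquad
J(\pi)=\mathbb E\Big[\big(\|X-X'\|^2-\|Y-Y'\|^2\big)^2\Big].
$$

The three theorems concern the minimization of $I$, of $J$, and of $J$ over the couplings induced by linear maps. Another prominent claim of the thesis, Theorem 4.1.1 on assignments on the real line, is false [2], as Section 7 recalls. Its theorems on the fused, sliced and co-optimal variants are separate results and are not treated here.

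**Earlier proofs.** In [14], all three proofs start from a term-by-term expansion of the loss. Theorem 4.2.1 then follows from the Cauchy-Schwarz inequality. Theorem 4.2.5 uses Fenchel-Moreau duality and differentiation on a space of measures, which Zhang, Goldfeld, Mroueh and Sriperumbudur [15] replaced by a direct linearization with a matrix variable.

The proof of Theorem 4.2.6 takes several pages. It evaluates fourth moments with Isserlis' formula [8], changes variables to reach a quadratic program with orthogonality constraints, and quotes its solution from [1] when $p=q$. The closest later work is by Delon, Desolneux and Salmona [4], who treat all Gaussian couplings and unequal dimensions. They also use Isserlis' formula, and then solve a matrix maximization under a Schur complement constraint. Huang, Sun and Yang [7] extend that result to elliptical measures. For the loss $I$ between Gaussians, Le et al. [9] solve the entropic problem with von Neumann's trace inequality, and Dandapanthula et al. [3] treat Hilbert spaces and nonzero means.

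**Outline.**

(i) Section 2 expresses both losses through one indefinite quadratic form, which gives an identity between $J$ and $I$.

(ii) Sections 3 and 4 deduce the two reformulations.

(iii) Section 5 treats Gaussian measures. There $J$ appears on both sides of the identity, so we can solve for it. Bessel's inequality then gives the minimum.

**Notations.** We write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and

$$
\Sigma_\mu=\mathbb E[XX^\top],\qquad \Sigma_\nu=\mathbb E[YY^\top],\qquad
m=\operatorname{tr}\Sigma_\mu-\operatorname{tr}\Sigma_\nu,\qquad K_\pi=\mathbb E[YX^\top].
$$

Among these, only $K_\pi$ depends on the coupling. For $P\in\mathbb R^{q\times p}$ we have $\int\langle Px,y\rangle\,\mathrm d\pi=\langle P,K_\pi\rangle_F$.

## 2 One quadratic form for both losses

For $z=(x,y)$ and $z'=(x',y')$ in $\mathbb R^{p+q}$, put

$$
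b(z,z')=\langle x,x'\rangle-\langle y,y'\rangle,\qquad Q(z)=b(z,z).
$$

Then $I(\pi)=\mathbb E[b(Z,Z')^2]$ and $J(\pi)=\mathbb E[Q(Z-Z')^2]$.

**Lemma 2.1.** *If $\mu$ and $\nu$ have finite second moments, then*

$$
I(\pi)=\operatorname{tr}(\Sigma_\mu^2)+\operatorname{tr}(\Sigma_\nu^2)-2\|K_\pi\|_F^2. \tag{1}
$$

*If they are centered and have finite fourth moments, then*

$$
J(\pi)=2\,\mathbb E[Q(Z)^2]+2m^2+4I(\pi). \tag{2}
$$

*Proof.* We have $\langle X,X'\rangle\langle Y,Y'\rangle=\langle YX^\top,Y'X'^\top\rangle_F$, whose mean is $\|K_\pi\|_F^2$ by independence. In the same way, $\langle X,X'\rangle^2$ and $\langle Y,Y'\rangle^2$ have means $\|\Sigma_\mu\|_F^2$ and $\|\Sigma_\nu\|_F^2$. This gives (1).

For (2), square the identity

$$
Q(Z-Z')=\big(Q(Z)+Q(Z')\big)-2b(Z,Z')
$$

and take expectations. The product $Q(Z)\,b(Z,Z')$ has mean zero, because it is linear in $Z'$, which is centered and independent of $Z$. By symmetry, so does $Q(Z')\,b(Z,Z')$. Finally $\mathbb E[Q(Z)]=m$, so $(Q(Z)+Q(Z'))^2$ has mean $2\,\mathbb E[Q(Z)^2]+2m^2$. ∎

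The orthogonality behind (2) is an instance of Hoeffding's decomposition [5].

## 3 The inner product case

**Theorem 3.1** ([14, Theorem 4.2.1], stated there with fourth moments). *Let $\mu$ and $\nu$ have finite second moments. A coupling minimizes $I$ over $\Pi(\mu,\nu)$ if and only if it maximizes*

$$
F(\pi)=\sup_{P\in\mathbb R^{q\times p},\ \|P\|_F=\sqrt p}\ \int\langle Px,y\rangle\,\mathrm d\pi(x,y).
$$

*Proof.* As in [14], the Cauchy-Schwarz inequality and its equality case give $F(\pi)=\sqrt p\,\|K_\pi\|_F$. By (1), $I+\frac2pF^2$ is constant on $\Pi(\mu,\nu)$. Since $F\ge0$, the claim follows. ∎

## 4 The squared distance case

Translating either measure leaves $J$ unchanged, so from now on both are centered, as in [14].

**Theorem 4.1** ([14, Theorem 4.2.5], stated there with compact supports). *Let $\mu$ and $\nu$ be centered with finite fourth moments. A coupling minimizes $J$ over $\Pi(\mu,\nu)$ if and only if it maximizes*

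$$
G(\pi)=\sup_{P\in\mathbb R^{q\times p}}\Big\{\int\big(\langle Px,y\rangle+\|x\|^2\|y\|^2\big)\,\mathrm d\pi(x,y)-\tfrac18\|P\|_F^2\Big\}.
$$

*Proof.* We complete the square, which is the linearization of [15]:

$$
\langle P,K_\pi\rangle_F-\tfrac18\|P\|_F^2=2\|K_\pi\|_F^2-\tfrac18\|P-4K_\pi\|_F^2 .
$$

Hence $G(\pi)=\mathbb E[\|X\|^2\|Y\|^2]+2\|K_\pi\|_F^2$. Since $Q(Z)^2=\|X\|^4+\|Y\|^4-2\|X\|^2\|Y\|^2$, equations (1) and (2) show that $J+4G$ is constant on $\Pi(\mu,\nu)$. ∎

## 5 The linear Gromov-Monge problem between Gaussian measures

Let $\mu=\mathcal N(0,\Sigma_\mu)$ and $\nu=\mathcal N(0,\Sigma_\nu)$. A matrix $A\in\mathbb R^{q\times p}$ pushes $\mu$ forward to $\nu$ exactly when $A\Sigma_\mu A^\top=\Sigma_\nu$. Call such a matrix *admissible*, and let $\pi_A$ be the law of $(X,AX)$. The problem is to find

$$
LGM_2^2(\mu,\nu)=\inf_{A\text{ admissible}}J(\pi_A).
$$

Choose any orthonormal eigenbases, and write

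$$
\Sigma_\mu=\sum_{i=1}^p\alpha_i\,u_iu_i^\top,\qquad \Sigma_\nu=\sum_{j=1}^q\beta_j\,v_jv_j^\top,
$$

where the sequences $(\alpha_i)$ and $(\beta_j)$ are nonincreasing and extended by zeros.

**Theorem 5.1** ([14, Theorem 4.2.6], with the explicit value of [4] for $p\ne q$). *An admissible matrix exists if and only if $\operatorname{rank}\Sigma_\nu\le\operatorname{rank}\Sigma_\mu$. In that case*

$$
LGM_2^2(\mu,\nu)=4\big(\operatorname{tr}\Sigma_\mu-\operatorname{tr}\Sigma_\nu\big)^2+8\big(\operatorname{tr}(\Sigma_\mu^2)+\operatorname{tr}(\Sigma_\nu^2)\big)-16\sum_i\alpha_i\beta_i, \tag{3}
$$

*and the infimum is attained at*

$$
A_*=\sum_{i:\ \beta_i>0}\sqrt{\beta_i/\alpha_i}\;v_iu_i^\top .
$$

Corollary 5.3 below restates this in the matrix notation of the thesis. The proof uses two elementary facts.

> **Memo (Bessel's inequality).** If $\xi_1,\dots,\xi_n$ are orthonormal in $L^2$ and $\eta\in L^2$, then $\sum_i\mathbb E[\xi_i\eta]^2\le\mathbb E[\eta^2]$. Indeed, the left side is the squared norm of the orthogonal projection of $\eta$ onto their span.

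**Lemma 5.2.** *If a nonnegative $p\times q$ matrix $(w_{ij})$ has all its row and column sums at most $1$, then*

$$
\sum_{i,j}\alpha_i\beta_j\,w_{ij}\le\sum_i\alpha_i\beta_i .
$$

*Proof.* For $s,t>0$, the sets $\{i:\alpha_i>s\}$ and $\{j:\beta_j>t\}$ are initial segments, say of sizes $k$ and $l$. The sum of $w$ over their product is at most $\min(k,l)$, which is the size of their intersection. That is,

$$
\sum_{i,j}\mathbf 1_{s<\alpha_i}\,\mathbf 1_{t<\beta_j}\,w_{ij}\le\sum_i\mathbf 1_{s<\alpha_i}\,\mathbf 1_{t<\beta_i}.
$$

Integrate over $s,t>0$. ∎

This lemma is classical. Bounds of this kind, applied to matrices of squared entries, underlie the Hoffman-Wielandt inequality [6] and Mirsky's proof of von Neumann's inequality [13]. The proof by level sets is the usual one for rearrangement inequalities [10, Chapter 3].

*Proof of Theorem 5.1.* Let $A$ be admissible and $\pi=\pi_A$. The relation $A\Sigma_\mu A^\top=\Sigma_\nu$ forces the rank condition.

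**Step 1: solving for $J$.** The vector $Z=(X,AX)$ is centered Gaussian, so $Z-Z'$ has the law of $\sqrt2\,Z$. Hence $J(\pi)=4\,\mathbb E[Q(Z)^2]<\infty$, and (2) becomes $J=\frac12J+2m^2+4I$. Together with (1), this gives

$$
J(\pi)=4m^2+8I(\pi)=4m^2+8\big(\operatorname{tr}(\Sigma_\mu^2)+\operatorname{tr}(\Sigma_\nu^2)\big)-16\|K_\pi\|_F^2 . \tag{4}
$$

**Step 2: bounding $K_\pi$.** Write $\langle u_i,X\rangle=\sqrt{\alpha_i}\,\xi_i$ and $\langle v_j,Y\rangle=\sqrt{\beta_j}\,\eta_j$ in $L^2$, taking $\xi_i=0$ when $\alpha_i=0$ and $\eta_j=0$ when $\beta_j=0$. The nonzero $\xi_i$ are orthonormal, and so are the nonzero $\eta_j$. By Bessel's inequality, the matrix $w_{ij}=\mathbb E[\xi_i\eta_j]^2$ has row and column sums at most $1$. Lemma 5.2 gives

$$
\|K_\pi\|_F^2=\sum_{i,j}\big(v_j^\top K_\pi u_i\big)^2=\sum_{i,j}\alpha_i\beta_j\,w_{ij}\le\sum_i\alpha_i\beta_i . \tag{5}
$$

**Step 3: equality.** Assume the rank condition. Then $\beta_i>0$ implies $\alpha_i>0$, so $A_*$ is well defined, and $A_*\Sigma_\mu A_*^\top=\sum_i\beta_iv_iv_i^\top=\Sigma_\nu$. Thus $A_*$ is admissible. Its coupling satisfies

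$$
K_{\pi_{A_*}}=A_*\Sigma_\mu=\sum_{i:\ \beta_i>0}\sqrt{\alpha_i\beta_i}\;v_iu_i^\top ,
$$

which gives equality in (5). By (4), $A_*$ is optimal and its cost is (3). ∎

**The matrix form of the statement.** Let $\Sigma_\mu=V_\mu D_\mu V_\mu^\top$ and $\Sigma_\nu=V_\nu D_\nu V_\nu^\top$ be orthogonal diagonalizations with nondecreasing eigenvalues. Let $\mathbb V$ be the set of $q\times p$ matrices with orthonormal rows if $p\ge q$, and with orthonormal columns if $p\le q$.

**Corollary 5.3.** *The last term of (3) can be written*

$$
-16\sum_i\alpha_i\beta_i=16\min_{B\in\mathbb V}\ -\operatorname{tr}\big(D_\mu B^\top D_\nu B\big).
$$

*When $p=q$ it equals $-16\operatorname{tr}(D_\mu D_\nu)$. If moreover $\Sigma_\mu$ is invertible, an optimal matrix is*

$$
V_\nu D_\nu^{1/2}D_\mu^{-1/2}V_\mu^\top=\Sigma_\nu^{1/2}V_\nu V_\mu^\top\Sigma_\mu^{-1/2}.
$$

*Proof.* The set $\mathbb V$ is invariant under permutations of rows and of columns, so for the first claim we may reverse the order of both diagonals. The trace is then $\sum_{i,j}\alpha_i\beta_jB_{ji}^2$. Each $B\in\mathbb V$ has operator norm $1$, so its rows and columns have norm at most $1$. Lemma 5.2 bounds the trace by $\sum_i\alpha_i\beta_i$, with equality for $B_{ji}=\delta_{ij}$.

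When $p=q$, take for $(u_i)$ and $(v_i)$ the columns of $V_\mu$ and $V_\nu$ in reverse order. Then $\operatorname{tr}(D_\mu D_\nu)=\sum_i\alpha_i\beta_i$, and the displayed matrix is $A_*$. ∎

**Remark 5.4.** The printed statement in [14] needs three corrections, which are made above.

- It interchanges the names of the two covariances when introducing $\mu$ and $\nu$.
- It imposes $B^\top B=I_p$, which is impossible when $p>q$. Its proof uses $BB^\top=I_q$.
- It tacitly assumes that an admissible matrix exists. Otherwise the infimum is $+\infty$.

**Remark 5.5.** Step 1 holds for every jointly Gaussian coupling, and Step 2 for every coupling. So $\pi_{A_*}$ also minimizes $J$ among Gaussian couplings, and by (1) it minimizes $I$ among all couplings. This recovers the optimality assertions of Theorem 4.1 and Proposition 4.1 of [4] with no further argument.

## 6 Discussion and conclusion

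The table compares the proofs of the Gaussian theorem.

| Task | Vayer [14] | Delon et al. [4] | This note |
|---|---|---|---|
| Expand the loss | Term by term | Quoted from [14] | Two orthogonal terms |
| Remove fourth moments | Isserlis' formula, three times | Isserlis' formula | $Z-Z'$ has the law of $\sqrt2Z$ |
| Optimize | Change of variables, then [1] for $p=q$ | Maximization under a Schur complement constraint | Bessel's inequality and Lemma 5.2 |

Beyond the marginal constraint, the Gaussian assumption enters only in Step 1, where the coupling itself must be Gaussian. This restriction cannot be removed. For invertible covariances with $p\ge q$, the coupling $\pi_{A_*}$ minimizes $J$ over all of $\Pi(\mu,\nu)$ only when $p=q$ and the two spectra are proportional [7, Theorem 2.3]. For the Gromov-Monge problem over arbitrary maps, see [11].

## 7 Additional result: the assignment problem on the line

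Theorem 4.1.1 of [14] claims that, for increasing real sequences $(x_i)$ and $(y_i)$, the sum

$$
S(\sigma)=\sum_{i<j}(x_i-x_j)^2\,(y_{\sigma(i)}-y_{\sigma(j)})^2
$$

is maximized by the identity or by the order-reversing permutation. The following counterexample is due to Beinert, Heiss and Steidl [2]. Take

$$
x=(-1,0,0,0,0,0,1),\qquad y=(-1,-1,0,0,0,0,0).
$$

Both monotone permutations give $S=9$. A permutation that matches the two entries $-1$ of $y$ with $x_1$ and $x_7$ gives $S=10$. By continuity, the gap survives a small perturbation that makes both sequences strictly increasing.
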